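# Two-Sided Natural Policy Gradient: Sharp Black-Box Rates for On-Policy Optimization in Online RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Weisz, György, Jin and Szepesvári reduced online reinforcement learning (RL) to optimistic policy evaluation. Given any optimistic critic with error about $\sqrt{L/N}$ on $N$ trajectories, their algorithm finds an $\epsilon$-optimal policy in $\tilde O(LH^3/\epsilon^3)$ episodes, or $\tilde O(LH^4/\epsilon^4)$ if it is purely on-policy. They asked how to remove the extra factor $1/\epsilon$. We show that their hypothesis does not allow this. Under it, the optimal complexity is $\tilde\Theta(LH^2/\epsilon^3)$ once the horizon $H$ is at least logarithmic, and a purely on-policy algorithm attains it. We then show that a critic that also returns a lower bound yields a purely on-policy algorithm using $\tilde O(LH^2/\epsilon^2)$ episodes. A variant uses only $\tilde O(H)$ policy updates, which is optimal. Such critics exist for tabular MDPs, linear MDPs and classes of bounded eluder dimension, under the assumptions of the original paper.

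## 1 Introduction

Practical policy optimization methods such as PPO [20] repeat a short loop: run the current policy, fit a critic to the new trajectories, update the policy, and discard the data. Most algorithms with exploration guarantees instead keep all past data and rely on the details of a particular regression method.

Liu et al. [15] gave a theorem that fits the practical loop and treats the critic as a black box. They require only that the critic satisfy the Bellman equation optimistically and have error $\tilde O(\sqrt{L/N})$ at the initial state. Their Optimistic NPG then uses $\tilde O(LH^4/\epsilon^4)$ episodes. Reusing each batch for several updates lowers this to $\tilde O(LH^3/\epsilon^3)$.

Later algorithms reached the rate $\epsilon^{-2}$ with specific off-policy critics [22, 5, 24, 14]. The on-policy rate in the recent work of Lin et al. [14] is still $\epsilon^{-4}$. This leaves a basic question about the framework itself:

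> *What is the best sample complexity obtainable from **black-box, on-policy** evaluation, and what must the critic provide for the rate to be $\epsilon^{-2}$?*

**Table 1.** Cost of finding an $\epsilon$-optimal policy. Each entry omits a common factor $\log|\mathcal A|$ and other logarithmic factors.

| Result | Critic | Batches | Episodes | Purely on-policy |
|---|---|---|---|---|
| [15], without reuse | optimistic | $H^4/\epsilon^2$ | $LH^4/\epsilon^4$ | yes |
| [15], with reuse | optimistic | $H^3/\epsilon$ | $LH^3/\epsilon^3$ | no |
| **Theorem 1** | optimistic | $H^2/\epsilon$ | $LH^2/\epsilon^3$ | yes |
| **Lower bound, Theorem 4(a)** | optimistic | $H^2/\epsilon$ | $LH^2/\epsilon^3$ | reuse allowed |
| **Theorem 2** | two-sided | $H^2$ | $LH^2/\epsilon^2$ | yes |
| **Theorem 3** | two-sided | $H$ | $LH^3/\epsilon^2$ | yes |
| **Lower bound, Theorem 4(b)** | two-sided | $H$ | $LH/\epsilon^2$ | reuse allowed |

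Our contributions are as follows.

- **The optimal rate under optimism.** Under the hypothesis of [15], we improve their on-policy bound by a factor $H^2/\epsilon$ and their best bound by a factor $H$. A lower bound matches the new rate in $L$, $H$, $\log|\mathcal A|$ and $\epsilon$.
- **The rate $\epsilon^{-2}$ from two-sided evaluation.** With upper and lower value estimates, finding an $\epsilon$-optimal policy costs only $\tilde O(H^2\log|\mathcal A|)$ times as much as evaluating one policy to accuracy $\epsilon$. The algorithm is purely on-policy, has square-root regret, and applies to general function approximation. Its episode count is within a factor $H$ of our lower bound.
- **The optimal number of batches in both models.** Optimistic evaluation requires order $H^2\log|\mathcal A|/\epsilon$ batches. Two-sided evaluation requires $\tilde\Theta(H\log|\mathcal A|)$, so the dependence on $1/\epsilon$ drops from linear to polylogarithmic.

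### 1.1 Related works

**Policy optimization.** The closest work is [15], whose framework and evaluation subroutines we build on. It combines natural policy gradient (NPG) [13] with optimism, following [4, 21]. For linear MDPs, Sherman et al. [22] obtained square-root regret, and Cassel and Rosenberg [5] improved the corresponding sample complexity to $\tilde O((d^3H^4+dH^5\log|\mathcal A|)/\epsilon^2)$. Tan et al. [24] obtained $\epsilon^{-2}$ for general function classes, using an off-policy critic aimed at the optimal value function. These results do not apply to an arbitrary evaluation subroutine.

**Linear MDPs and batched RL.** For linear MDPs [12], value-based methods attain $\tilde O(d^2H^3/\epsilon^2)$ plus a term of order $1/\epsilon$ with a higher power of $d$ [9]. Their leading term has better horizon dependence than our examples. Huang et al. [11] showed that nearly $H$ batches are necessary in linear MDPs, and [18, 25] attain $H$ batches using the linear structure. Our batch bounds use only the evaluation subroutine.

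**Borrowed techniques.** Multiplying action probabilities by action values is the reward-weighted update of [7, 17, 23]. We also use potential-based shaping [16], action elimination [8], upper and lower value certificates [6], greedy improvement over several critics [3], and fixed share [10]. Exploratory roll-ins appear in PC-PG [2]. Our work lies in making these tools interact through on-policy evaluations alone, and in the lower bound for optimistic critics.

## 2 Preliminaries

**MDP.** An episodic MDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a horizon $H$ and an initial state $s_1$. Rewards lie in $[0,1]$. The transition kernels $\mathbb P_h$ and mean rewards $R_h$ are unknown. We write
$$(\mathbb P_hV)(s,a)=\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}V(s'),\qquad \mathcal T_hV=R_h+\mathbb P_hV.$$

**Policy and value.** The value functions of a policy $\pi$ are $V_h^\pi$ and $Q_h^\pi$. Fix a deterministic Markov policy $\pi^\star$ that is optimal from every state and step, with values $V_h^\star,Q_h^\star$.

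A *two-mode policy* keeps one bit $u$, initially $0$. At state $s$ it draws an action and the next bit, $(a,u')\sim\pi_h(\cdot|s,u)$. An action-value estimate for such a policy is a function $Q_h(s,a,u')$, and the associated state value is
$$V_h(s,u)=\sum_{a,u'}\pi_h(a,u'|s,u)\,Q_h(s,a,u'),\qquad V_{H+1}=0.$$
We use this convention for all estimates and drop the bit for Markov policies.

**Learning objective.** We seek a policy with $V_1^\pi(s_1)\ge V_1^\star(s_1)-\epsilon$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/3]$. An algorithm is *purely on-policy* if each batch is used once, to evaluate the policy that generated it. As in [15], past critics may be stored.

The notation $\tilde O$ hides polylogarithmic factors in $H,L,1/\epsilon,1/\delta$ and $\log|\mathcal A|$, and in the number of episodes for regret bounds. We write $\mathrm{GM}_k[x^k]$ for the geometric mean of $x^1,\dots,x^K$.

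## 3 Two-Sided Natural Policy Gradient

### 3.1 Algorithm

Let OPE denote an optimistic policy evaluation subroutine. Our first algorithm takes NPG steps of size one on the transformed critic $\log(1+\overline Q)$.

**Algorithm 1: Log-NPG**

1. **Input:** number of iterations $K$, batch size $N$. Let $\pi^1$ be uniform.
2. For $k=1,\dots,K$:
   - Collect a batch $\mathcal D^k$ of $N$ trajectories from $\pi^k$, and set $\overline Q^k=\mathrm{OPE}(\pi^k,\mathcal D^k)$.
   - Update $\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\,(1+\overline Q_h^k(s,a))$.
3. **Output** the iterate $\pi^k$ with the largest $\overline V_1^k(s_1)$.

Our main algorithm calls a two-sided subroutine TPE, which returns lower and upper estimates. It has three components.

- **Actor.** A Markov policy $\pi$ is updated as above, with values measured from a baseline $B$. A baseline closer to $V^\star$ gives a larger effective step.
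- **Scout.** A second policy $\rho$ controls the start of each episode and seeks places where the actor's value is uncertain. The deployed policy $\rho\triangleright\pi$ draws $(a,u')\sim\rho_h(\cdot|s)$ in mode $0$. In mode $1$ it follows $\pi$ and stays in that mode.
- **Shrinking the range.** After each epoch, the scout's estimates give a radius $\Gamma$. We use it to eliminate actions, update $B$, and update a bound $D$ on $V^\star-B$.

**Algorithm 2: Two-Sided NPG**

1. **Input:** number of epochs $T$, epoch length $K$, batch sizes $N_t$. Put $\theta=1/(40H)$ and $\gamma=(2|\mathcal A|)^{1/K}$.
2. Initialize $\mathcal A_h(s)=\mathcal A$. For $h\le H+1$, set $B_h\equiv-1$ and $D_h\equiv2H$.
3. For $t=1,\dots,T$:
   - Let $\pi_h^1(\cdot|s)$ be uniform on $\mathcal A_h(s)$, and $\rho_h^1(\cdot|s)$ uniform on $\mathcal A_h(s)\times\{0,1\}$.
   - For $k=1,\dots,K$, call TPE on $\rho^k\triangleright\pi^k$ with $N_t$ fresh trajectories to get $(\underline Q^k,\overline Q^k)$. Define the widths
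   $$W_h^k(s,a,u)=(\overline Q_h^k-\underline Q_h^k)(s,a,u),\qquad W_h^k(s)=(\overline V_h^k-\underline V_h^k)(s,0),$$
   and update
   $$\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\,\big(\overline Q_h^k(s,a,1)-B_h(s)\big),$$
   $$\rho_h^{k+1}(a,u|s)\propto\rho_h^k(a,u|s)\,\big(D_h(s)+W_h^k(s,a,u)\big).$$
   - Put $C_h(s,a)=\max_k\underline Q_h^k(s,a,1)$, $C_h(s)=\max_{a\in\mathcal A_h(s)}C_h(s,a)$ and $C_{H+1}=0$. For $h\le H+1$, put
   $$\Gamma_h(s)=\gamma^{H+1-h}\,\mathrm{GM}_k\big[D_h(s)+W_h^k(s)\big]-(1-\theta)D_h(s).$$
   - Delete from $\mathcal A_h(s)$ every action with $C_h(s,a)<C_h(s)-\Gamma_h(s)$. Set
   $$B_h\leftarrow C_h-2(H+2-h)\Gamma_h,\qquad D_h\leftarrow5H\Gamma_h.$$
4. **Output** the policy that maximizes $C_h(s,\cdot)$ over $\mathcal A_h(s)$.

To minimize the number of batches, we make the actor greedy and let the scout track a moving target.

**Algorithm 3: Greedy variant**

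1. **Input:** $K,N,w$. Let $C^1\equiv0$, and let $\rho^1$ be uniform on $\mathcal A\times\{0,1\}$.
2. For $k=1,\dots,K$:
   - Let $\pi^k$ be greedy for $C^k$. Call TPE on $\rho^k\triangleright\pi^k$ with $N$ fresh trajectories, and define $W^k$ as above.
   - Set $C_h^{k+1}(s,a)=\max\{C_h^k(s,a),\underline Q_h^k(s,a,1)\}$.
   - Let $\tilde\rho_h(a,u|s)\propto\rho_h^k(a,u|s)\,(w+W_h^k(s,a,u))$, and set $\rho^{k+1}=(1-1/K)\tilde\rho+\rho^1/K$.
3. **Output** the greedy policy $\pi^{K+1}$ for $C^{K+1}$.

In all three algorithms, the action probabilities at a state depend only on the stored critics at that state. They can therefore be computed on demand, without enumerating $\mathcal S$.

### 3.2 Theoretical guarantee

Let $L\ge1$. In each condition below, the subroutine receives a policy $\pi$, a confidence level $\delta$ and $N$ independent trajectories of $\pi$. Its outputs take values in $[0,H]$ and satisfy the stated properties with probability at least $1-\delta$.

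**Condition 1 (requirements for OPE).** For every Markov policy $\pi$:

- **(1A) Optimism:** $\overline Q_h\ge\mathcal T_h\overline V_{h+1}$ for every $h$.
- **(1B) Consistency:** $\overline V_1(s_1)-V_1^\pi(s_1)\le\sqrt{L/N}\,\log(NL/\delta)$.

This is Condition 1 of [15] without data reuse. We state it for a single call, whereas they state it along the iterates of their algorithm.

**Condition 2 (requirements for TPE).** For every two-mode policy $\pi$:

- **(2A) Optimism and pessimism:** for every $h$ and $u$,
$$\overline Q_h(\cdot,\cdot,u)\ge\mathcal T_h\overline V_{h+1}(\cdot,u),\qquad \underline Q_h(\cdot,\cdot,u)\le\mathcal T_h\underline V_{h+1}(\cdot,u).$$
- **(2B) Consistency:** $\overline V_1(s_1,0)-\underline V_1(s_1,0)\le\sqrt{L/N}\,\log(NL/\delta)$.

Section 4 verifies Condition 2 in all three settings of [15]. Let $N(w,\delta)$ be the smallest $N$ with $\sqrt{L/N}\log(NL/\delta)\le w$. For $w\le1$ it is $L/w^2$ up to logarithmic factors.

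**Theorem 1.** *Suppose Condition 1 holds. Run Algorithm 1 with $K=\lceil4H^2\log|\mathcal A|/\epsilon\rceil$ and $N=N(\epsilon/2,\delta/K)$. With probability at least $1-\delta$, its output is $\epsilon$-optimal. It uses*
$$\tilde O\big(LH^2\log|\mathcal A|/\epsilon^3\big)\ \text{episodes}.$$

**Theorem 2.** *Suppose Condition 2 holds. Run Algorithm 2 with*
$$K=\lceil41H^2\log(2|\mathcal A|)\rceil,\qquad T=\lceil\log_2(2/\epsilon)\rceil,\qquad N_t=N\Big(\frac{2^{-t}}6,\frac{\delta}{Kt(t+1)}\Big).$$
*With probability at least $1-\delta$, its output is $\epsilon$-optimal. It uses*
$$\tilde O\big(LH^2\log|\mathcal A|/\epsilon^2\big)\ \text{episodes}.$$
*If the epochs continue indefinitely, then with probability at least $1-\delta$ the regret over the first $M$ episodes is $\tilde O(H^2\sqrt{LM\log|\mathcal A|})$ for every $M$.*

**Theorem 3.** *Suppose Condition 2 holds. With the parameters in Appendix A.3, Algorithm 3 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses*
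$$O\big(H\log(|\mathcal A|H/\epsilon)\log(2H/\epsilon)\big)\ \text{batches}$$
*and $\tilde O(LH^3\log|\mathcal A|/\epsilon^2)$ episodes.*

For the lower bounds, a *black-box learner* adaptively chooses two-mode policies and batch sizes, and sees the resulting trajectories. It may call the subroutine any number of times on any batch it has collected. In each call, the probabilities of the evaluated policy must be within a factor $e^{\pm1/H}$ of those of the policy that collected the batch. This covers the data reuse in [15] and all three algorithms above. The learner may randomize and has unlimited computation.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $H\ge12$ and $\epsilon\le cH$. Consider a black-box learner that uses at most $K$ batches and at most $M$ episodes, where $1\le M\le c|\mathcal A|^{H/16}$.*

*(a) Suppose that*
$$K\le\frac{cH^2\log|\mathcal A|}{\epsilon}\qquad\text{or}\qquad M\le\frac{cLH^2\log|\mathcal A|}{\epsilon^3}.$$
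*Then there are an MDP and a subroutine satisfying Condition 1, even for two-mode policies, on which the learner fails to return an $\epsilon$-optimal policy with probability at least $1/2$.*

*(b) The same conclusion holds with Condition 2 if*
$$K\le\frac{cH\log|\mathcal A|}{\log(2M)}\qquad\text{or}\qquad M\le\frac{cLH\log|\mathcal A|}{\epsilon^2}.$$

The restriction on $M$ is immaterial for the rates in Table 1 once $H\log|\mathcal A|$ exceeds a constant multiple of $\log(2L/\epsilon)$. The subroutines in Theorem 4 depend on the MDP. The theorem thus limits what the conditions imply, and does not rule out a better analysis of a particular critic.

The obstruction in part (a) is that an optimistic critic can release information slowly. In an unvisited region, it reveals just enough mistakes of each new policy to make the region look no better than its alternatives. A two-sided critic must also display the uncertainty that remains, and the scout follows that signal.

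## 4 Examples

We use the data-splitting construction of [15], run it for both modes, and subtract the bonus as well as add it. Write $x=(s,a)$. A regression routine at step $h$ takes samples $(x_i,r_i,s_i')_{i\le n}$ and a function $V$. It fits the labels $r_i+V(s_i')$ and returns an estimate $\hat f_h[V]$ and a bonus $b_h$.

**Subroutine 1: TPE$(\pi,\mathcal D)$**

1. Split $\mathcal D$ into $H$ folds of $n=\lfloor N/H\rfloor$ trajectories. If $n=0$, return $\underline Q_h\equiv0$ and $\overline Q_h\equiv H-h+1$.
2. For $h=H,\dots,1$ and $u\in\{0,1\}$, use all step-$h$ samples of fold $h$ to compute
$$\overline Q_h(\cdot,\cdot,u)=\hat f_h[\overline V_{h+1}(\cdot,u)]+b_h,\qquad \underline Q_h(\cdot,\cdot,u)=\hat f_h[\underline V_{h+1}(\cdot,u)]-b_h,$$
and truncate both to $[0,H-h+1]$.

Below, $\iota=\log(NL/\delta)$ and $c_0$ is a sufficiently large absolute constant.

### 4.1 Tabular MDPs

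Let $J(x)$ count the samples at $x$. Take $\hat f_h[V](x)$ to be the mean of their labels, or zero if there are none. Set $b_h(x)=c_0H\sqrt{\iota/(J(x)+1)}$.

**Proposition 1 (tabular MDPs).** *Condition 2 holds with $L=O(|\mathcal S||\mathcal A|H^5)$.*

### 4.2 Linear MDPs

In a linear MDP [12], there are known features $\phi_h(x)\in\mathbb R^d$ of norm at most one. For each $V:\mathcal S\to[0,H-1]$, we have $\mathcal T_hV=\langle\phi_h,v\rangle$ for some $v$ with $\|v\|\le H\sqrt d$. Use ridge regression with regularization one, and set
$$\Sigma=I+\sum_i\phi_h(x_i)\phi_h(x_i)^\top,\qquad b_h(x)=c_0H\sqrt{d\iota}\,\|\phi_h(x)\|_{\Sigma^{-1}}.$$

**Proposition 2 (linear MDPs).** *Condition 2 holds with $L=O(d^2H^5)$.*

Algorithm 2 therefore runs in polynomial time and uses $\tilde O(d^2H^7\log|\mathcal A|/\epsilon^2)$ episodes. There is no additive term with a higher power of $d$.

### 4.3 General function approximation

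Let $\mathcal F_h$ be a closed class of functions from $\mathcal S\times\mathcal A$ to $[0,H+1]$. We make the structural assumption of [15].

**Assumption 1 (value closedness).** $\mathcal T_hV\in\mathcal F_h$ for every $h$ and every $V:\mathcal S\to[0,H]$.

**Definition 1 (eluder dimension [19]).** The $\alpha$-eluder dimension of $\mathcal F_h$ is the greatest length of a sequence $(x_i)$ with the following property. For some $t\ge\alpha$, each $i$ has $f,f'\in\mathcal F_h$ with $\sum_{j<i}(f-f')^2(x_j)\le t^2$ and $|f-f'|(x_i)>t$.

Let $d_E\ge1$ bound the eluder dimensions, and let $\mathcal N\ge3$ bound the sup-norm covering numbers. Both are taken at scale $1/N_{\max}$, where $N_{\max}$ is the largest batch size used. Fit by least squares over $\mathcal F_h$, and set
$$b_h(x)=\sup\Big\{|f-f'|(x):f,f'\in\mathcal F_h,\ \sum_i(f-f')^2(x_i)\le\beta\Big\},\qquad \beta=c_0H^2\iota\log\mathcal N.$$

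**Proposition 3 (general function approximation).** *Under Assumption 1, Condition 2 holds for $N\le N_{\max}$ with $L=O(d_EH^5\log\mathcal N)$.*

This gives a purely on-policy algorithm using $\tilde O(d_EH^7\log\mathcal N\log|\mathcal A|/\epsilon^2)$ episodes.

*Remark.* The constants $L$ in [15] are stated with $H^3$. Their argument sums $H$ bonuses, each of scale $H$ and built from $N/H$ samples, and we can derive only $H^5$ from it. The same calculation controls the one-sided and two-sided errors, so the comparison in Table 1 is unaffected.

## 5 Conclusions

The black-box complexity of policy optimization from optimistic evaluation is $\tilde\Theta(LH^2\log|\mathcal A|/\epsilon^3)$, and data reuse does not reduce it. Two-sided evaluation removes one factor $1/\epsilon$ while keeping the algorithm purely on-policy.

One gap remains. In the two-sided model, our episode bounds are $\tilde O(LH^2\log|\mathcal A|/\epsilon^2)$ and $\Omega(LH\log|\mathcal A|/\epsilon^2)$, and we have not determined the correct power of $H$.

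## A Proofs of Theorems

The lemmas stated here and in Appendix B are proved in Appendix C.

For the upper bounds, we work on the event that every subroutine call succeeds. By a union bound, it has probability at least $1-\delta$. Backward induction in (2A) shows that the two estimates enclose the true values of the evaluated policy, so all widths are nonnegative.

The geometric mean is monotone, concave and positively homogeneous. Hence, for a constant $g\ge0$ and nonnegative random variables $X^k$,
$$\mathrm{GM}_k[g+\mathbb EX^k]\ \ge\ g+\mathbb E\,\mathrm{GM}_k[X^k].\tag{1}$$

### A.1 Proof of Theorem 1

Call action sets $\mathcal A_h(s)$ and a baseline $B$ *admissible* if $B_{H+1}<0$ and, for all $h\le H$, all $s$ and all $a\in\mathcal A_h(s)$,
$$\pi_h^\star(s)\in\mathcal A_h(s),\qquad B_h(s)\le(\mathcal T_hB_{h+1})(s,a).$$

**Lemma 1 (actor).** *Fix admissible sets and baseline, and let $\pi^1$ be uniform on these sets. Suppose $\overline Q^k$ satisfies (1A) for $\pi^k$, and $\pi^{k+1}\propto\pi^k(\overline Q^k-B)$. Then the update weights are positive. If $\gamma\ge|\mathcal A|^{1/K}$, then for $a\in\mathcal A_h(s)$,*
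$$Q_h^\star(s,a)-B_h(s)\le\gamma^{H-h}\,\mathrm{GM}_k[\overline Q_h^k(s,a)-B_h(s)],$$
$$V_h^\star(s)-B_h(s)\le\gamma^{H+1-h}\,\mathrm{GM}_k[\overline V_h^k(s)-B_h(s)].$$

The full action sets with $B\equiv-1$ are admissible. Therefore
$$1+\max_k\overline V_1^k(s_1)\ge|\mathcal A|^{-H/K}\big(1+V_1^\star(s_1)\big)\ge1+V_1^\star(s_1)-\frac{H(H+1)\log|\mathcal A|}{K}.$$
The last fraction is at most $\epsilon/2$. By (1B), the selected policy's value is at most $\epsilon/2$ below its estimate. ∎

### A.2 Proof of Theorem 2

We show that each epoch starts with the following invariant.

**(I)** The sets and the baseline are admissible, $D_h>0$, and $V_h^\star\le B_h+D_h$. Also, $(\mathbb P_hD_{h+1})(s,a)\le D_h(s)$ for every $a\in\mathcal A_h(s)$.

The initialization satisfies (I). Fix an epoch that starts with (I), and put $w=2^{-t}/6$. Since $\log(1+\theta)\ge1/(41H)$, the choice of $K$ gives $\gamma^H\le1+\theta$.

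**Lemma 2 (scout).** *The function $\Gamma$ is positive. For every $h\le H$, $s$ and $a\in\mathcal A_h(s)$,*
$$(\mathbb P_h\Gamma_{h+1})(s,a)\le\Gamma_h(s),\tag{2}$$
$$\mathrm{GM}_k[D_h(s)+W_h^k(s,a,1)]\le\Gamma_h(s)+(1-\theta)D_h(s).\tag{3}$$
*Moreover,*
$$\Gamma_1(s_1)\le2\theta D_1(s_1)+(1+\theta)w.\tag{4}$$

**Step 1: $\Gamma$ bounds the error of $C$.** Fix $h$, $s$ and $a\in\mathcal A_h(s)$, and omit these arguments. All estimates in this step are for mode $1$.

Pessimism and (I) give $C\le Q^\star\le B+D$. Also $\overline Q^k-C\le W^k$. Apply (1) with $g=B+D-C$, and then (3):
$$\mathrm{GM}_k[\overline Q^k-B]+B+D-C\le\mathrm{GM}_k[D+W^k]\le\Gamma+(1-\theta)D.$$
In mode $1$ the deployed policy is $\pi^k$, so Lemma 1 applies. Since $Q^\star-B\le D$, it gives
$$\mathrm{GM}_k[\overline Q^k-B]\ge\frac{Q^\star-B}{1+\theta}\ge Q^\star-B-\theta D.$$
Combining the two displays,
$$C_h(s,a)\le Q_h^\star(s,a)\le C_h(s,a)+\Gamma_h(s).\tag{5}$$
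As $\pi_h^\star(s)\in\mathcal A_h(s)$, we also have $C_h(s)\le V_h^\star(s)\le C_h(s)+\Gamma_h(s)$. This holds trivially at $h=H+1$ too.

**Step 2: the invariant is preserved.** Write $B',D'$ for the new functions. The action $\pi_h^\star(s)$ survives, because
$$C_h(s,\pi_h^\star(s))\ge V_h^\star(s)-\Gamma_h(s)\ge C_h(s)-\Gamma_h(s).$$
For any surviving action $a$, (2) and (5) give
$$(\mathcal T_hC_{h+1})(s,a)\ge Q_h^\star(s,a)-(\mathbb P_h\Gamma_{h+1})(s,a)\ge C_h(s,a)-\Gamma_h(s)\ge C_h(s)-2\Gamma_h(s).$$
Using (2) again,
$$(\mathcal T_hB'_{h+1})(s,a)\ge C_h(s)-2\Gamma_h(s)-2(H+1-h)\Gamma_h(s)=B'_h(s).$$
Furthermore, $B'_{H+1}=-2\Gamma_{H+1}<0$ and $V_h^\star-B'_h\le(2H+3)\Gamma_h\le D'_h$. The last requirement of (I) follows from (2).

**Step 3: the range shrinks.** By (4),
$$D'_1(s_1)\le\tfrac14D_1(s_1)+6Hw=\tfrac14D_1(s_1)+H2^{-t}.$$
By induction, $D_1(s_1)\le2H2^{-t}$ after epoch $t$. In the last epoch, therefore, $\Gamma_1(s_1)\le\frac25\,2^{-T}\le\epsilon$.

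**Step 4: the output.** Each $\underline V_{h+1}^k(\cdot,1)$ is at most $C_{h+1}$. Pessimism then gives $C_h(s,a)\le(\mathcal T_hC_{h+1})(s,a)$. By backward induction, the greedy policy has value at least $C_1(s_1)\ge V_1^\star(s_1)-\epsilon$.

Up to logarithmic factors, $N_t$ is $L4^t$. The number of episodes is thus $K\sum_tN_t=\tilde O(KL/\epsilon^2)$.

**Step 5: regret.** By admissibility and backward induction, every policy supported on the current action sets has value at least $B_1(s_1)$. Each policy deployed in epoch $t$ is therefore $4H2^{-t}$-optimal.

Let $M_t\le\min\{M,KN_t\}$ count those of the first $M$ episodes that lie in epoch $t$. Their regret is at most
$$4H2^{-t}M_t\le4H2^{-t}\sqrt{MKN_t}=\tilde O\big(H\sqrt{KLM}\big).$$
Only $O(\log(2M))$ epochs contribute. ∎

### A.3 Proof of Theorem 3

Let $I$ be the smallest positive integer with $8H^2I2^{-I}\le\epsilon$, and put $w=H2^{-I}$. Let $K_0$ be the smallest positive integer with
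$$K_0\ge H(2\log_2\Lambda+I),\qquad\text{where }K=IK_0,\quad\Lambda=8|\mathcal A|K.$$
Set $N=N(w,\delta/K)$. Then $I=O(\log(2H/\epsilon))$, $K_0=O(H\log(|\mathcal A|H/\epsilon))$ and $N=\tilde O(LH^2/\epsilon^2)$. This gives the stated costs.

Write $C_h^k(s)=\max_aC_h^k(s,a)$, $C_{H+1}^k=0$ and $\Delta_h^k(s)=V_h^\star(s)-C_h^k(s)$. As in Step 4 above, $C_h^k(s,a)\le(\mathcal T_hC_{h+1}^k)(s,a)$, so $V_h^{\pi^k}(s)\ge C_h^k(s)$. It follows that $\overline Q_h^k(\cdot,\cdot,1)\ge\mathcal T_hC_{h+1}^k$. For $a=\pi_h^\star(s)$, we obtain
$$\Delta_h^{k+1}(s)\le\min\Big\{\Delta_h^k(s),\ W_h^k(s,a,1)+(\mathbb P_h\Delta_{h+1}^k)(s,a)\Big\}.\tag{6}$$

Fix the run of the algorithm, and draw an independent trajectory $(s_h,a_h)$ of $\pi^\star$. We scan the rounds in reverse order while moving a pointer forward along this trajectory.

Divide the list $K,K-1,\dots,1$ into $I$ consecutive blocks of length $K_0$. Set $\tau_K=1$. A round $k$ in block $i$ *succeeds* if
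$$\tau_k\le H\quad\text{and}\quad W_{\tau_k}^k(s_{\tau_k},a_{\tau_k},1)\le2^iw.$$
Put $\tau_{k-1}=\tau_k+1$ after a success, and $\tau_{k-1}=\tau_k$ otherwise. By induction, each $\tau_k$ is a stopping time for the trajectory. Let $p_i$ be the probability that the pointer is still at most $H$ after block $i$, with $p_0=1$.

**Lemma 3 (pointer).** *For every $i$, $p_i\le4\cdot2^{-i}$.*

By (6), for a round $k$ in block $i$,
$$\mathbb E\,\Delta_{\tau_k}^{k+1}(s_{\tau_k})\le2^iw\Pr(k\text{ succeeds})+\mathbb E\,\Delta_{\tau_{k-1}}^k(s_{\tau_{k-1}}).$$
The threshold in the last block is $H$, so $\tau_0=H+1$, where $\Delta$ vanishes. The expected number of successes in block $i$ is at most $Hp_{i-1}$. Summing over $k$,
$$V_1^\star(s_1)-V_1^{\pi^{K+1}}(s_1)\le\Delta_1^{K+1}(s_1)\le Hw\sum_{i=1}^I2^ip_{i-1}\le8HIw\le\epsilon.\qquad∎$$

### A.4 Proof of Theorem 4

Put
$$m=\lfloor(H-1)/3\rfloor,\qquad q=\lfloor\log_2|\mathcal A|\rfloor,\qquad n=mq,\qquad \xi=2\epsilon/m.$$
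Then $m\ge H/4$ and $M\le c2^{n/2}$. For small $c$, also $\xi\le1/11$. Label the actions by $q$-bit strings, using every label at least once.

Both constructions are layered and begin with a tree. During steps $1,\dots,m$, the state records the labels played, so at step $m+1$ it is a leaf in $\{0,1\}^n$. One leaf $z$ is special. Every other leaf leads to an absorbing state *safe*. There are two more absorbing states, *good* and *dead*.

Rewards are zero except at steps $2m+2,\dots,3m+1$. At these steps, *good* pays $1$ and *safe* pays $1-\xi$. Let $P^\pi(y)$ be the probability that $\pi$ reaches a leaf with prefix $y$. In both constructions the optimal value will be $m$, so an $\epsilon$-optimal policy must have $P^\pi(z)\ge1/2$.

Suppose $\pi$ may be evaluated on a batch from $\mu$. Then every trajectory event has probabilities within a factor $e$ under $\pi$ and $\mu$. This holds from any starting state and mode, and for any dynamics.

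We draw $z$ uniformly and bound the average failure probability. Some fixed instance then has at least that failure probability.

#### Part (a)

**The MDP.** Let $G=\lfloor1/(11\xi)\rfloor$, $J=Gn$ and $b=\lceil8\log(40J)\rceil$. Note that
$$J\ge\frac{m^2q}{44\epsilon}=\Omega\Big(\frac{H^2\log|\mathcal A|}{\epsilon}\Big).$$
The leaf $z$ leads to a uniformly random context among $G$ groups of $b$ contexts. Each context has an independent, uniform $n$-bit password, which is part of the instance. During steps $m+2,\dots,2m+1$, the agent must play this password, $q$ bits at a time. A mistake leads to *dead*, and completing the password leads to *good*.

Partition all password bits into $J$ blocks, in a fixed order. A block consists of one bit position across the $b$ passwords of one group. Let $\mathcal M_j$ be the version of the password stage that checks only the first $j$ blocks. Let $d_j(\pi)$ be the probability that $\pi$ dies in $\mathcal M_j$ from a uniform context, minimized over its starting mode.

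**The subroutine.** For a policy $\pi$ and a batch of size $N$, put $w=\sqrt{L/N}$. Call the batch *large* if $w<4\epsilon$. Define a candidate answer as follows.

- If the batch is not large, $\overline Q_h$ is the number of paying steps among $h,\dots,H$.
- If it is large, take the least $j$ with $d_j(\pi)\ge\xi$. Set $\overline Q_h\equiv m(1-\xi)$ for $h\le m+1$. At later steps, use the action values of $\pi$ in $\mathcal M_j$.

OPE returns the candidate if it exists and overestimates $V_1^\pi(s_1)$ by at most $w$. Otherwise it returns $Q^\pi$. Thus (1B) always holds.

The first candidate clearly satisfies (1A). For the second, (1A) is an equality except at $z$ and at incorrect password actions. At $z$, it follows from $d_j(\pi)\ge\xi$. An incorrect action has true backup zero, so (1A) holds there too.

Neither candidate depends on $z$. Since $V_1^\pi(s_1)\ge m(1-\xi)-mP^\pi(z)$, an existing candidate is returned whenever
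$$mP^\pi(z)\le w/2.\tag{7}$$

**A null experiment.** Run the learner with every leaf leading to *safe*, and always answer with the candidate. A large batch has more than $L/(16\epsilon^2)$ episodes. For small $c$, either hypothesis of (a) therefore allows at most $J$ large batches.

Let $\mu^j$ be the policy that collects the $j$-th large batch. Abort the experiment if $d_j(\mu^j)<e\xi$. If there is no abort, every $\pi$ evaluated on that batch has $d_j(\pi)\ge\xi$. Its candidate then exists and depends only on the first $j$ blocks. It follows that the history up to the choice of $\mu^j$ is independent of block $j$.

Condition on this history and on the first $j-1$ blocks. Fix a starting mode and a context involved in block $j$. The action sequences that survive in $\mathcal M_j$ for the two values of its new bit are disjoint. Hence the death probability in this context has conditional mean at least $1/2$.

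These death probabilities are independent across the $b$ contexts. By Hoeffding's inequality, their average is at least $1/4$, except with probability $e^{-b/8}$. When this holds for both modes,
$$d_j(\mu^j)\ge\frac1{4G}\ge e\xi.$$
The probability of an abort is therefore at most $2Je^{-b/8}\le1/20$.

**Coupling.** The null experiment is independent of $z$. Let $Y$ be the sum of $N\,P^\mu(z)$ over its batches $(\mu,N)$. Then $\mathbb EY\le M2^{-n}$. Consider three events:

- $Y>1/(6m)$;
- a sampled trajectory visits $z$;
- the output policy has $P^\pi(z)\ge1/2$.

By Markov's inequality, their total probability is at most $(6mM+M+2)2^{-n}$. This is at most $1/4$ for small $c$.

If $Y\le1/(6m)$, every call satisfies
$$mP^\pi(z)\le\frac{e}{6N}\le\frac w2,$$
which is (7). So if there is no abort and none of the three events occurs, the real run coincides with the null run, and its output is not $\epsilon$-optimal. This has probability at least $7/10$.

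#### Part (b)

Now let $z$ lead directly to *good*. Given $\pi$ and $w=\sqrt{L/N}$, take the least $j\in\{0,\dots,n\}$ with $2\epsilon P^\pi(z_{1:j})\le w$.

For $\overline Q$, return the action values of $\pi$ when all leaves with prefix $z_{1:j}$ lead to *good*. For $\underline Q$, return its action values when every leaf leads to *safe*. If no such $j$ exists, return $Q^\pi$ for both. Condition 2 always holds.

Consider the run with these answers in which all sampled trajectories end in *safe*. It agrees with the real run until a trajectory visits $z$.

After a batch $(\mu,N)$, put $y=2e\epsilon/w$. Reveal the shortest prefix of $z$ with $P^\mu(z_{1:j})\le1/y$, or all of $z$ if there is none. This prefix determines the answer to every allowed call on the batch. Let $\ell$ be the length of the longest prefix revealed so far. Each decision to stop revealing depends only on revealed bits, so the other $n-\ell$ bits are conditionally uniform.

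If $y\le1$, the batch reveals nothing. Otherwise, by Markov's inequality, it increases $\ell$ by more than $i$ with conditional probability at most $y2^{-i}$. The expected increase is then at most
$$\sum_{i\ge0}\min\{1,y2^{-i}\}\le3+\log_2y\le\min\Big\{\frac{120\epsilon^2N}{L},\ 3+\log_2(6\sqrt M)\Big\}.$$
Under either hypothesis of (b), with $c$ small, the final $\ell$ has mean at most $n/20$. Thus $\ell\le n/2$ throughout the run with probability at least $9/10$.

A trajectory sampled while $\ell\le n/2$ visits $z$ with probability at most $2^{-n/2}$. An output chosen while $\ell\le n/2$ has $P^\pi(z)\ge1/2$ with probability at most $2\cdot2^{-n/2}$. For small $c$, the learner therefore fails with probability at least
$$9/10-(M+2)2^{-n/2}\ge1/2.\qquad∎$$

## B Proofs for Examples

The regression estimates below are standard [1, 19, 15], and we include them for completeness. Write $b_h(x;x_{<i})$ for the bonus computed from the first $i-1$ pairs.

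**Lemma 4 (from regression to evaluation).** *Let $\kappa\ge1$. Suppose the bonus depends only on the sampled pairs and does not increase when pairs are added. Suppose also that:*

- *(R1) For each fixed $V:\mathcal S\to[0,H-1]$, conditionally on the pairs, $|\hat f_h[V]-\mathcal T_hV|\le b_h$ everywhere with probability at least $1-\delta/(5H)$.*
- *(R2) Every sequence of $n\le N$ pairs satisfies $\sum_{i\le n}\min\{H,b_h(x_i;x_{<i})\}=O(H\iota\sqrt{\kappa n})$.*

*Then Subroutine 1 satisfies Condition 2 with $L=c_1\kappa H^5$, for a large absolute constant $c_1$.*

All three bonuses depend only on the pairs and are monotone, so it remains to check (R1) and (R2). Conditionally on the pairs, the noises
$$\eta_i=r_i+V(s_i')-(\mathcal T_hV)(x_i)$$
are independent, centered and bounded by $H$.

### B.1 Proof of Proposition 1

Hoeffding's inequality and a union bound over the $|\mathcal S||\mathcal A|\le L$ pairs give (R1). A pair that appears $j$ times contributes at most $2c_0H\sqrt{\iota j}$ to the sum in (R2). Cauchy–Schwarz then gives (R2) with $\kappa=|\mathcal S||\mathcal A|$. ∎

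### B.2 Proof of Proposition 2

Write $\phi_i=\phi_h(x_i)$. The ridge estimate $\hat v$ satisfies
$$\|\hat v-v\|_\Sigma\le\|v\|+\Big\|\sum_i\eta_i\Sigma^{-1/2}\phi_i\Big\|.$$
Every unit vector $y$ has $\sum_i\langle y,\Sigma^{-1/2}\phi_i\rangle^2\le1$. Apply Hoeffding's inequality on a $1/2$-net of the unit sphere of size at most $5^d$. This bounds the right side by $O(H\sqrt{d+\iota})$, and (R1) follows by Cauchy–Schwarz.

Let $\Sigma_{i-1}$ be the matrix formed from the first $i-1$ pairs. Since $t\le2\log(1+t)$ on $[0,1]$,
$$\sum_i\|\phi_i\|^2_{\Sigma_{i-1}^{-1}}\le2\log\det\Sigma\le2d\log(1+n).$$
Cauchy–Schwarz gives (R2) with $\kappa=d^2$. ∎

### B.3 Proof of Proposition 3

Let $g$ be the vector with entries $(\hat f_h[V]-\mathcal T_hV)(x_i)$. Since $\mathcal T_hV\in\mathcal F_h$, least squares gives $\|g\|^2\le2\langle g,\eta\rangle$. Hoeffding's inequality over the cover gives
$$\langle g,\eta\rangle\le O\big(H(\|g\|+1)\sqrt{\iota\log\mathcal N}\big).$$
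Hence $\|g\|^2\le\beta$, which proves (R1).

Fix $t\ge1/N_{\max}$. Each index $i$ with $b_h(x_i;x_{<i})>t$ has a witnessing pair $f,f'$ whose squared distance on $x_{<i}$ is at most $\beta$. Process these indices in order, using $\lfloor\beta/t^2\rfloor+1$ lists. Append $x_i$ to a list on which its witnessing pair has squared distance at most $t^2$. Such a list exists by the pigeonhole principle.

Every list satisfies Definition 1, so there are at most $d_E(1+\beta/t^2)$ such indices. Integrating over $t$,
$$\sum_i\min\{H,b_h(x_i;x_{<i})\}\le1+H\min\{n,d_E\}+2\sqrt{\beta d_En}.$$
This is (R2) with $\kappa=d_E\log\mathcal N$. ∎

## C Proofs of Lemmas

We first record a standard fact. Let $p^1$ be uniform on at most $r$ elements, and let $p^{k+1}(a)\propto p^k(a)z^k(a)$ with $z^k>0$. Then
$$1\ge p^{K+1}(a)=p^1(a)\prod_k\frac{z^k(a)}{\langle p^k,z^k\rangle}.$$
Consequently, for every $a$ in the support,
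$$\mathrm{GM}_k[z^k(a)]\le r^{1/K}\,\mathrm{GM}_k[\langle p^k,z^k\rangle].\tag{8}$$

### C.1 Proof of Lemma 1

For $a\in\mathcal A_h(s)$, put $g=(\mathcal T_hB_{h+1})(s,a)-B_h(s)\ge0$. By (1A),
$$\overline Q_h^k(s,a)-B_h(s)\ge g+\big(\mathbb P_h(\overline V_{h+1}^k-B_{h+1})\big)(s,a).$$
Since $B_{H+1}<0$, positivity follows by backward induction.

The claim for $V$ is an equality at step $H+1$. Assume it at step $h+1$. By (1) and $\gamma\ge1$,
$$\gamma^{H-h}\,\mathrm{GM}_k[\overline Q_h^k(s,a)-B_h(s)]\ge g+\big(\mathbb P_h(V_{h+1}^\star-B_{h+1})\big)(s,a)=Q_h^\star(s,a)-B_h(s).$$
Taking $a=\pi_h^\star(s)$ and applying (8) proves the claim for $V$ at step $h$. ∎

### C.2 Proof of Lemma 2

The widths are nonnegative, so $\Gamma\ge\theta D>0$. The width $W_h^k(s)$ is the $\rho_h^k$-average of $W_h^k(s,a,u)$. By (8), for either value of $u$,
$$\Gamma_h(s)+(1-\theta)D_h(s)\ge\gamma^{H-h}\,\mathrm{GM}_k[D_h(s)+W_h^k(s,a,u)].\tag{9}$$
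The case $u=1$ gives (3).

For $u=0$, subtract the two inequalities in (2A) to get $W_h^k(s,a,0)\ge(\mathbb P_hW_{h+1}^k)(s,a)$. Put $g=D_h(s)-(\mathbb P_hD_{h+1})(s,a)\ge0$. By (1), the right side of (9) is at least
$$g+\gamma^{H-h}\,\mathbb P_h\,\mathrm{GM}_k[D_{h+1}+W_{h+1}^k]=g+\mathbb P_h\Gamma_{h+1}+(1-\theta)\mathbb P_hD_{h+1},$$
evaluated at $(s,a)$. Rearranging gives $\Gamma_h(s)\ge(\mathbb P_h\Gamma_{h+1})(s,a)+\theta g$, which proves (2).

Finally, (2B) gives $W_1^k(s_1)\le w$ for every $k$. Thus
$$\Gamma_1(s_1)\le(1+\theta)(D_1(s_1)+w)-(1-\theta)D_1(s_1),$$
which is (4). ∎

### C.3 Proof of Lemma 3

The case $i=0$ is trivial. Put $Z^k=w+W^k$, both for states and for triples $(s,a,u)$. Every scout probability is at least $1/(2|\mathcal A|K)$, and
$$\rho_h^{k+1}(a,u|s)\ge\Big(1-\frac1K\Big)\rho_h^k(a,u|s)\,\frac{Z_h^k(s,a,u)}{Z_h^k(s)}.$$
Since $(1-1/K)^K\ge1/4$, every interval $\mathcal I$ of rounds satisfies
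$$\prod_{k\in\mathcal I}\frac{Z_h^k(s,a,u)}{Z_h^k(s)}\le\Lambda.\tag{10}$$

Along the trajectory of $\pi^\star$, define
$$X_h^k=Z_h^k(s_h)\prod_{j<h}\frac{Z_j^k(s_j)}{Z_j^k(s_j,a_j,0)}.$$
By (2A), $Z_h^k(s,a,0)\ge(\mathbb P_hZ_{h+1}^k)(s,a)$. Hence $(X_h^k)_h$ is a nonnegative supermartingale, and $X_1^k\le2w$ by (2B). Optional stopping and (1) give
$$\mathbb E\Big[\prod_{k\in\text{block }i}X_{\tau_k}^k\Big]^{1/K_0}\le2w,\tag{11}$$
where the power is taken inside the expectation.

Suppose the pointer is still at most $H$ after block $i$. Then fewer than $H$ rounds of the block succeeded. In every other round of the block, $Z_{\tau_k}^k(s_{\tau_k},a_{\tau_k},1)\ge2^iw$.

Because $\tau_k$ is monotone in $k$, the rounds of the block with $\tau_k>h$ form an interval, as do those with $\tau_k=h$. For each $h\le H$, apply (10) at $(s_h,a_h)$, with $u=0$ on the first interval and $u=1$ on the second. This gives
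$$\prod_{k\in\text{block }i}X_{\tau_k}^k\ge\Lambda^{-2H}\prod_{k\in\text{block }i}Z_{\tau_k}^k(s_{\tau_k},a_{\tau_k},1)\ge\Lambda^{-2H}w^{K_0}2^{i(K_0-H)}\ge(2^{i-1}w)^{K_0}.$$
The last step uses the choice of $K_0$. Substituting into (11) yields $p_i2^{i-1}w\le2w$. ∎

### C.4 Proof of Lemma 4

If $N<H$, the trivial estimates satisfy (2A), and their width is $H\le\sqrt{L/N}$. Assume $N\ge H$, so that $n\ge N/(2H)$.

The four value functions regressed at step $h$ depend only on $\pi$ and on the folds after $h$. They are therefore independent of fold $h$. Given a state-action pair, the law of the reward and next state does not depend on the mode. So (R1) applies to all $4H$ regressions, and they all succeed with probability at least $1-4\delta/5$.

Every true backup lies in $[0,H-h+1]$, so truncation preserves (2A). Each Bellman residual has absolute value at most $2\min\{H,b_h\}$. Telescoping along $\pi$ gives
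$$\overline V_1(s_1,0)-\underline V_1(s_1,0)\le4\sum_{h=1}^H\mathbb E_\pi\min\{H,b_h(s_h,a_h)\}.$$

By monotonicity of the bonus,
$$\mathbb E_\pi\min\{H,b_h(s_h,a_h)\}\le\frac1n\sum_{i=1}^n\mathbb E_\pi\min\{H,b_h(s_h,a_h;x_{<i})\}.$$
The $i$-th summand is the conditional mean of $\min\{H,b_h(x_i;x_{<i})\}$ given $x_{<i}$. By the Azuma–Hoeffding inequality and (R2), the right side is $O(H\iota\sqrt{\kappa/n})$ for all $h$, with probability at least $1-\delta/5$.

The width at the initial state is therefore $O(\iota\sqrt{\kappa H^5/N})$. The implied constant does not depend on $c_1$, so (2B) holds when $c_1$ is large enough. ∎
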